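# Group selection in expectile regression when the groups are larger than the sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Group penalized expectile regression is used to decide which groups of predictors act on the mean of a response and which act on its scale. Its theory requires enough observations to estimate the active coefficients, although in genomic studies a single group can be larger than the sample. We show that selection does not require estimation. Take $K$ groups of size $d$, of which $s$ are active, and an unknown, well-conditioned sub-Gaussian design. A linear-time algorithm identifies the mean and scale groups, up to any fixed fraction of errors, from $O(s\,d^{1-1/m}\log K)$ observations, with $m$ independent of $s$, $d$ and $K$. For fixed $s$, we then determine how the best $m$ depends on the signal strength $\delta$. It is polynomial in $1/\delta$ for a linear expectile at any level other than $1/2$, and of order $\log(1/\delta)$ under the linear scale model. In that model, for designs with vanishing third moments, we characterize the optimal exponent exactly through a dimension-free moment problem.

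**Keywords** Expectile · Group selection · Heteroscedasticity · Sample complexity

## 1 Introduction

Predictors often come in natural blocks, such as the methylation sites of a gene, and the scientific question is which blocks matter. The group Lasso (Yuan and Lin 2006) and its relatives answer it by estimating the coefficients and reading off the nonzero blocks. With $s$ active groups of size $d$ among $K$, estimation takes on the order of $sd+s\log(K/s)$ observations (Huang and Zhang 2010; Lounici et al. 2011).

With heteroscedastic data one also wants to know how a block acts. Expectile regression (Newey and Powell 1987; Efron 1991) is well suited to this question. Gu and Zou (2016) coupled two expectile losses to separate mean effects from scale effects in high dimensions. Ouhourane et al. (2024) developed the grouped methods GPER and COGPER and studied their convergence to the oracle estimator. Their theory assumes that the active columns are linearly independent. In their methylation study, however, there are 40 samples, and the gene of interest contains 398 sites. This raises a basic question: can the mean and scale groups be found when even an oracle who knows them cannot estimate their coefficients?

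Selection is known to be easier than estimation in grouped sequence models (Butucea et al. 2023) and in multiple-measurement models with isotropic designs (Ramesh et al. 2019). Marginal screening works under coherence conditions (Bajwa and Mixon 2012), but under general correlation an active group can be uncorrelated with the response.

The closest work concerns explained variance. With known covariance it can be estimated from $O(\sqrt d)$ observations (Dicker 2014; Verzelen and Gassiat 2018). Kong and Valiant (2018) treated unknown covariance, for a linear model with independent noise and a design that is a linear image of independent coordinates. They showed that accuracy $\varepsilon$ takes $d^{1-1/\Theta(\log(1/\varepsilon))}$ observations. Comparing their estimates across submodels would already select a bounded number of mean groups in that model. They also treated a Gaussian logistic model, and left general losses open. Chen et al. (2024) give moment methods for generalized linear models in proportional dimension. These results cover neither the expectile loss nor the scale. Both involve nonlinear functions of residuals that cannot be estimated.

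We obtain three results.

1. The population targets of GPER and COGPER can be selected from $O(s\,d^{1-1/m}\log K)$ observations, in linear time, for every well-conditioned sub-Gaussian design (Theorem 3). We assume no sparsity within groups and no model for the response.
2. Let $s\ge2$ be fixed and let $\delta$ be the smallest active group norm. For a linear expectile of level $\tau\ne1/2$, the best $m$ is $\delta^{-\Theta(1)}$ (Theorems 3 and 4). Under the linear scale model it is $\Theta(\log(1/\delta))$ (Theorem 7).
3. In the linear scale model with vanishing third moments of the design, the sample complexity is $d^{\ell/(\ell+1)}$ up to a factor $O(\log K)$ (Theorem 6). The integer $\ell$ solves a moment problem that involves neither $d$ nor $K$.

Section 2 treats general expectile regression, Sect. 3 treats the linear scale model, and Sect. 4 discusses limitations. The appendices contain the proofs.

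## 2 Expectile regression with large groups

### 2.1 Setting

We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^{Kd}$ consists of $K$ groups of size $d$. Smaller groups can be padded with independent standard normal variables. Put $\tilde x=(1,x^\top)^\top$. For a coefficient vector $v$, write $v_0$ for the intercept, $v_k$ for block $k$, and $\operatorname{supp}(v)=\{k\ge1:v_k\ne0\}$. We call $v$ *$(s,a)$-sparse* if it has at most $s$ nonzero blocks, each of Euclidean norm at least $a$. The projection $P_k$ keeps block $k$. For a set $S$, the projection $P_S$ keeps the intercept and the blocks in $S$.

We impose the following conditions, with known constants $\kappa>1$ and $L\ge1$.

- (C1) $\mathbb Ex=0$, and the unknown matrix $\Sigma=\mathbb Exx^\top$ satisfies $I\preceq\Sigma\preceq\kappa I$.
- (C2) $\|u^\top x\|_{L^r}\le L\sqrt r$ for all unit vectors $u$ and all $r\ge1$, and $\|y\|_{L^8}\le L$.

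Let $\rho_\tau(u)=|\tau-\mathbb 1\{u\le0\}|u^2$ and $\psi_\tau(u)=\rho_\tau'(u)/2=u/2+(\tau-\frac12)|u|$. Define

$$\theta^\tau=\arg\min_\theta\mathbb E\rho_\tau(y-\tilde x^\top\theta),\qquad \beta=\theta^{1/2},\qquad \phi=\theta^\tau-\theta^{1/2}.$$

The vector $\theta^\tau$ is the population target of GPER. The pair $(\beta,\phi)$ minimizes the population version of the coupled loss of COGPER. Their supports are the *mean groups* and the *scale groups*.

### 2.2 Moment formulas

We work with vectors that we can describe but cannot estimate in norm. A *formula* is an expression built by finitely many applications of two rules.

- (F1) Let $v^1,\dots,v^r$ be formulas, $r\ge0$, and let $f$ be a fixed function with $f(y)=O(1+y^2)$. Then
$$\mathbb E\Big[\tilde x\,f(y)\prod_{j=1}^r\tilde x^\top P_{S_j}v^j\Big]$$
is a formula of *degree* $1+\sum_j\deg v^j$.
- (F2) Linear combinations and block projections of formulas are formulas. Their degree is the largest degree involved.

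The *width* is the largest size of a set $S_j$ used in (F1). The *shape* consists of the rules, coefficients and functions used, but not the sets.

To estimate a formula $v$, replace every expectation by an average over its own batch of $b$ fresh observations. Repeated occurrences of a subformula are estimated independently. For a fixed shape, the resulting $\hat v$ uses $O(b)$ observations and $O(bKd)$ operations, counting each evaluation of an $f$ as one operation. Formulas without branching give the path statistics of Kong and Valiant (2018); see also Robins et al. (2008).

The routine $\operatorname{Select}(v,\lambda)$ computes $\hat v_k^\top\hat v_k'$ for all $k$ from two independent estimates of $v$. It repeats this $\lceil8\log(K/\alpha)\rceil$ times and returns the groups whose median is at least $2\lambda^2$.

**Proposition 1** *Assume (C1)–(C2).*

*(a) Let $v,v'$ be formulas of degrees at most $t,t'$ and width at most $N$, where $N\ge1$. Estimate them independently and put $q=1+Nd/b$. Then $\|v\|\le C$, $\mathbb E\hat v_k^\top\hat v'_k=v_k^\top v_k'$, and*

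$$\operatorname{Var}(\hat v_k^\top\hat v_k')\le C\Big(\frac{\|v_k\|^2q^{t'-1}+\|v_k'\|^2q^{t-1}}{b}+\frac{d\,q^{t+t'-2}}{b^2}\Big),\tag{1}$$

*where $C$ depends only on the shapes and $L$.*

*(b) Suppose that $N\le C_0s$ and $\lambda\ge\zeta/\sqrt s$. Take $b=\lceil Bs\,d^{1-1/(2t)}\rceil$, with $B$ large enough in terms of the shape, $t$, $L$, $C_0$ and $\zeta$. With probability at least $1-\alpha$,*

$$\{k:\|v_k\|\ge2\lambda\}\subset\operatorname{Select}(v,\lambda)\subset\{k:\|v_k\|>\lambda\}.\tag{2}$$

Appendix 1 gives the proof.

### 2.3 Selection algorithm

Consider the population gradient step

$$F_\tau(v)=v+\kappa^{-1}\mathbb E[\tilde x\,\psi_\tau(y-\tilde x^\top v)].$$

It is not a formula, because $\psi_\tau$ has a kink. Polynomial approximation is the usual remedy (Cai and Low 2011), but composing such approximations multiplies their degrees. We avoid this by using accurate, high-degree subformulas only a few times, in the spirit of multilevel Monte Carlo (Giles 2008).

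For $A\ge1$, an *$A$-representation* of a vector $v$ is a family of formulas $v^{[\varepsilon]}$, $0<\varepsilon\le1$, with $\|v^{[\varepsilon]}-v\|\le\varepsilon$ and $\deg v^{[\varepsilon]}\le A\varepsilon^{-4}$.

**Proposition 2** *Assume (C1)–(C2), $v=P_Sv$ and $\|v\|\le R$. Every $A$-representation of $v$ yields a $CA$-representation of $F_\tau(v)$, where $C=C(R,L)$. The construction does not use the law of $(x,y)$, and the only new set it involves is $S$.*

Appendix 2 gives the construction.

The algorithm is group hard thresholding (see Jain et al. 2016) run on the population loss. It stores representations of the iterates, and uses the data only to decide which blocks to keep. Given $\delta,\eta\in(0,1]$, set

$$h=\frac{\min(\tau,1-\tau)}{\kappa},\qquad R=\frac{L}{h\sqrt\kappa},\qquad \zeta=\frac{h\delta\sqrt\eta}{36},\qquad i_*=\Big\lceil\frac1h\log\frac R\zeta\Big\rceil.$$

**Algorithm 1** Group selection without estimation

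1. Set $\theta^{(0)}=0$.
2. For $i=0,\dots,i_*-1$, represent $v=F_\tau(\theta^{(i)})$ by Proposition 2. Compute $S_i=\operatorname{Select}(v^{[\zeta]},\zeta/\sqrt s)$ on fresh data, and set $\theta^{(i+1)}=P_{S_i}v$.
3. Let $\tilde\theta=(\theta^{(i_*)})^{[\zeta]}$. Repeat steps 1–2 with $F_{1/2}$ to obtain $\tilde\beta$ in the same way, and put $\tilde\phi=\tilde\theta-\tilde\beta$.
4. Apply $\operatorname{Select}(\cdot,\delta/(3\sqrt s))$ on fresh data to $\tilde\theta,\tilde\beta,\tilde\phi$. Return the results $\hat{\mathcal A},\hat{\mathcal A}_1,\hat{\mathcal A}_2$.

### 2.4 Theory for general expectile regression

**Theorem 3** *Fix $\tau\in(0,1)$ and $\delta,\eta\in(0,1]$. There are an integer $m\le(2/(\delta\eta))^{C_1}$, with $C_1=C_1(\tau,\kappa,L)$, and a constant $C=C(\tau,\kappa,L,\delta,\eta)$ with the following property. Assume (C1)–(C2), $\alpha\le1/2$ and*

$$n\ge C\,s\,d^{1-1/m}\log(K/\alpha).$$

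*Then Algorithm 1 runs in $O(nKd)$ operations, and the following hold with probability at least $1-\alpha$.*

*(a) If $\theta^\tau$ is $(s,\delta/\sqrt s)$-sparse, then $|\hat{\mathcal A}\,\triangle\operatorname{supp}(\theta^\tau)|\le\eta s$.*

*(b) If $\beta$ and $\phi$ are $(s,\delta/\sqrt s)$-sparse, then $|\hat{\mathcal A}_1\triangle\operatorname{supp}(\beta)|\le\eta s$ and $|\hat{\mathcal A}_2\triangle\operatorname{supp}(\phi)|\le\eta s$.*

The proof is in Appendix 3. Recovery is exact when $\eta s<1$. For fixed $s$ and $K$ polynomial in $d$, the sample size is polynomially smaller than a single group.

The polynomial dependence of $m$ on $\delta$ cannot be avoided, even with known covariance and a correctly specified model.

**Theorem 4** *Let $\tau\ne1/2$ and $K\ge2$. There are constants $L_0,\delta_0,C$, depending only on $\tau$, such that the following holds for $L\ge L_0$ and $\delta\le\delta_0$. Consider the laws satisfying (C1)–(C2) with $\Sigma=I$ whose conditional $\tau$-expectile is exactly $\tilde x^\top\theta^\tau$, with $\theta^\tau$ $(2,\delta)$-sparse. If*

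$$n\le d^{\,1-C\delta^{1/4}},$$

*then every estimator of $\operatorname{supp}(\theta^\tau)$ has worst-case error probability at least $1/2-o(1)$ as $d\to\infty$.*

The proof is in Appendix 4. By contrast, when $\Sigma=I$ the vector $\theta^{1/2}=\mathbb E[\tilde xy]$ is a formula of degree one. At level $1/2$, therefore, $O(\sqrt d\log K)$ observations suffice for every fixed $\delta$.

## 3 Coupled selection under the linear scale model

### 3.1 Model and moment problem

COGPER was designed for the model

$$y=\tilde x^\top\beta+(\tilde x^\top\gamma)\,\epsilon,\tag{3}$$

where $\epsilon$ is independent of $x$, has unknown law, and satisfies $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2=1$. We fix $s$ and $\delta\in(0,1]$ and add two conditions.

- (C3) $1/L\le\tilde x^\top\gamma\le L$ almost surely.
- (C4) The vectors $\beta$ and $\gamma_0\gamma$ are $(s,\delta)$-sparse, and their slope parts have norm at most one.

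Here $\phi=e_\tau\gamma$, where $e_\tau$ is the $\tau$-expectile of $\epsilon$. For $\tau\ne1/2$ the scale groups are thus $\operatorname{supp}(\gamma)$.

Let $\mathcal P$ be the class of laws satisfying (3) and (C1)–(C4). Let $\mathcal P_0$ be the subclass in which all third moments of $x$ vanish, as they do for symmetric designs. The *sample complexity* of a task is the least $n$ for which some procedure succeeds with probability at least $2/3$ throughout the class. In this section, constants may depend on $s,\kappa,L,\delta$ unless stated otherwise.

A *template* consists of:

- a finite-dimensional Euclidean space $H$, with orthogonal projections $P_1,\dots,P_{2s}$ summing to $I$;
- an operator $\Sigma$ with $I\preceq\Sigma\preceq\kappa I$;
- a vector $v$ with $\|v\|\le1$ that is $(s,\delta)$-sparse with respect to these projections.

Put $\mu=\Sigma v$. The *moments of length $l$* of the template are

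$$M_{k_1\dots k_l}=\mu^\top P_{k_1}\Sigma P_{k_2}\cdots\Sigma P_{k_l}\mu.$$

Let $\ell=\ell(s,\kappa,\delta)$ be the least positive integer such that any two templates with the same moments of length at most $\ell$ have the same support. With $T_t$ the Chebyshev polynomial of degree $t\ge1$, write

$$E_t=1\Big/T_t\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

**Proposition 5** *If $\delta>2E_t$, then $\ell\le2t-1$. If $s\ge2$ and $\delta\le E_t\le1/\sqrt2$, then $\ell\ge2t+1$. Hence $\ell$ is finite, and for $s\ge2$,*

$$\ell=\frac{2\log(1/\delta)}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+O_\kappa(1).$$

Appendix 5 gives the proof.

### 3.2 Theory for coupled selection

**Theorem 6** *Let $K\ge2s$ and $L\ge L_0(\kappa)$. The sample complexity $n^*$ of recovering both $\operatorname{supp}(\beta)$ and $\operatorname{supp}(\gamma)$ over $\mathcal P_0$ satisfies*

$$c\,d^{\ell/(\ell+1)}\le n^*\le C\,d^{\ell/(\ell+1)}\log K.$$

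*The same bounds hold for recovering $\operatorname{supp}(\beta)$ alone over $\mathcal P$.*

For a skewed design, the squared mean is correlated with the predictors and can imitate a scale effect. The next theorem shows that this does not change the order of $m$. It also shows that the scale groups are hard to find in their own right.

**Theorem 7** *Let $K\ge2s$ and $L\ge L_0(\kappa)$.*

*(a) Both supports can be recovered over $\mathcal P$ from $Cd^{1-1/m}\log K$ observations, where $m\le C_1\log(2/\delta)$ and $C_1=C_1(\kappa,L)$.*

*(b) Let $s\ge2$ and $\delta\le E_t\le1/\sqrt2$. Recovering $\operatorname{supp}(\gamma)$ over $\mathcal P_0$ requires at least $c\,d^{1-1/(2t+2)}$ observations, even if $\beta=0$ is known.*

The upper bounds are proved in Appendix 6, using procedures that run in polynomial time for fixed $s$. The lower bounds are proved in Appendix 7 and apply to all procedures.

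### 3.3 Some values of the exponent

For $s\ge2$, Proposition 5 gives $\ell=2t+1$ whenever $2E_{t+1}<\delta\le E_t\le1/\sqrt2$. If $\kappa=4$, then $E_1,\dots,E_4$ equal $3/5$, $9/41$, $27/365$ and $81/3281$. This gives the following sample complexities over $\mathcal P_0$, up to a factor $O(\log K)$. They hold for the mean groups, for the scale groups, and for both together.

| $\delta$ | $\ell$ | Sample complexity |
|---|---|---|
| $1/2$ | 3 | $d^{3/4}$ |
| $1/5$ | 5 | $d^{5/6}$ |
| $1/20$ | 7 | $d^{7/8}$ |

## 4 Discussion

The oracle estimator is the usual benchmark for group selection, but with large groups it demands too much data. The mean and scale groups can be identified from polynomially fewer observations than that estimator needs. The size of the saving depends sharply on the model: the optimal $m$ is logarithmic in $1/\delta$ under the linear scale model, and polynomial when only one expectile is assumed linear.

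These results concern exponents. The constants are large, so they give no guarantee for a sample of size 40. The design is random and its whole population covariance is well conditioned. The lower bounds are for fixed $s$. We have not determined the optimal dependence on $\log K$, or the exact power of $\delta$ between Theorems 3 and 4.

## Appendix 1: Proof of Proposition 1

(a) We show by induction on the construction of $v$ that

$$\mathbb E\hat v=v,\qquad\|v\|\le C,\qquad\operatorname{Cov}(\hat v)\preceq Cq^{t-1}b^{-1}I.\tag{4}$$

Rule (F2) preserves (4). For (F1), unbiasedness follows from independence and multilinearity. Fix a unit vector $u$, and put

$$Z(a^1,\dots,a^r)=(u^\top\tilde x)f(y)\prod_j\tilde x^\top a^j.$$

Hölder's inequality and (C2) give $\mathbb EZ^2\le C\prod_j\|a^j\|^2$. Thus the multilinear form $\mathbb EZ$ is bounded, and $\|v\|\le C$.

Let $\hat a^j=P_{S_j}\hat v^j$ and $t_j=\deg v^j$, so that $\sum_jt_j\le t-1$. By induction,

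$$\mathbb E\|\hat a^j\|^2\le C+C(Nd+1)q^{t_j-1}/b\le Cq^{t_j}.$$

Given the $\hat a^j$, the variance of $u^\top\hat v$ is at most $Cb^{-1}\prod_j\|\hat a^j\|^2$. Its expectation is at most $Cq^{t-1}/b$.

The conditional mean of $u^\top\hat v$ is linear in each $\hat a^j$, with gradient of norm at most $C\prod_{i\ne j}\|\hat a^i\|$. By the Efron–Stein inequality, its variance is at most

$$C\sum_j\frac{q^{t_j-1}}b\prod_{i\ne j}q^{t_i}\le\frac{Cq^{t-1}}b.$$

This proves (4). If $\Gamma,\Gamma'$ are the covariances of $\hat v_k,\hat v_k'$, then

$$\operatorname{Var}(\hat v_k^\top\hat v'_k)=v_k^\top\Gamma'v_k+v_k'^\top\Gamma v_k'+\operatorname{tr}(\Gamma\Gamma'),$$

and (1) follows.

(b) For $B\ge1$ we have $q\le(1+C_0)d^{1/(2t)}$, so $q^{t-1}/b\le C/(Bs\sqrt d)$. By (1), for large $B$,

$$\operatorname{Var}(\hat v_k^\top\hat v_k')\le C\Big(\frac{\|v_k\|^2}{Bs}+\frac1{B^2s^2}\Big)\le\frac{(\|v_k\|^2+\lambda^2)^2}{100}.$$

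Each repetition is therefore within $(\|v_k\|^2+\lambda^2)/5$ of $\|v_k\|^2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $K$ medians have this accuracy with probability at least $1-\alpha$. This implies (2). ∎

## Appendix 2: Proof of Proposition 2

Fix $\varepsilon\in(0,1]$, and let $J$ be the least integer with $2^J\varepsilon>1$. Put $v^j=P_Sv^{[2^j\varepsilon]}$ for $0\le j<J$, and $v^J=0$. Define

$$W_j=\tilde x^\top(v^j-v^{j+1}),\qquad W=\sum_{j<J}W_j=\tilde x^\top v^0.$$

The formula $v^j-v^{j+1}$ has degree at most $A(2^j\varepsilon)^{-4}$ and norm at most $(2R+3)2^j\varepsilon$. Hence $\|W_j\|_{L^r}\le c_12^j\varepsilon\sqrt r$, with $c_1=2L(2R+3)$.

Let $e_r(a)=\sum_{k<r}(-\mathrm ia)^k/k!$, so that $|e_r(a)-e^{-\mathrm ia}|\le|a|^r/r!$ for real $a$. Choose an integer $r_0\ge(4ec_1)^2$, and set $r_j=8^jr_0$ and $p_j=2^{j+2}$. For $0<\omega\le1/\varepsilon$,

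$$\|e_{r_j}(\omega W_j)-e^{-\mathrm i\omega W_j}\|_{L^{p_j}}\le\Big(ec_12^j\omega\varepsilon\sqrt{p_j/r_j}\Big)^{r_j}\le(\omega\varepsilon/2)^{r_j}.$$

Since $\sum_j1/p_j\le1/2$, expanding the product and applying Hölder's inequality gives

$$\Big\|\prod_je_{r_j}(\omega W_j)-e^{-\mathrm i\omega W}\Big\|_{L^2}\le\prod_j\big(1+(\omega\varepsilon/2)^{r_j}\big)-1\le(\omega\varepsilon)^2.\tag{5}$$

Define

$$\Pi=\frac2\pi\int_0^{1/\varepsilon}\Big(1-\operatorname{Re}\Big[e^{\mathrm i\omega y}\prod_je_{r_j}(\omega W_j)\Big]\Big)\frac{d\omega}{\omega^2}.$$

The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}d\omega$ and (5) yield

$$\big\|\Pi-|y-W|\big\|_{L^2}\le\tfrac2\pi(2\varepsilon+\varepsilon)\le2\varepsilon.$$

Now $\Pi$ is a polynomial of degree less than $r_j$ in $W_j$. Its coefficients are fixed functions of $y$. The constant term lies in $[0,|y|]$, the linear coefficients are multiples of $\int_0^{1/\varepsilon}\omega^{-1}\sin(\omega y)\,d\omega$, and so all nonconstant coefficients are bounded. Consequently

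$$v^0+\kappa^{-1}\mathbb E\big[\tilde x\big\{(y-W)/2+(\tau-\tfrac12)\Pi\big\}\big]$$

is a formula, of degree at most

$$1+\sum_jr_jA(2^j\varepsilon)^{-4}\le(1+2r_0)A\varepsilon^{-4}.$$

Because $\psi_\tau$ is 1-Lipschitz and $\|\mathbb E[\tilde xZ]\|\le\sqrt\kappa\|Z\|_{L^2}$, this formula is within $3\varepsilon$ of $F_\tau(v)$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the claim with $C=81(1+2r_0)$. ∎

## Appendix 3: Proof of Theorem 3

The difference quotients of $\psi_\tau$ lie in $[\kappa h,1]$. Therefore $F_\tau(v)-F_\tau(v')=(I-G)(v-v')$ for a symmetric matrix $G$ with $hI\preceq G\preceq I$. Thus $F_\tau$ is a $(1-h)$-contraction with fixed point $\theta^\tau$, and $\|\theta^\tau\|\le\|F_\tau(0)\|/h\le R$. The same holds for $F_{1/2}$.

Consider one run whose fixed point $\theta$ has at most $2s$ nonzero blocks. This covers the runs needed for both (a) and (b). Put $D_i=\|\theta^{(i)}-\theta\|$, and let $v$ be the vector in step 2. Suppose that $D_i\le R$ and that (2) holds at this step.

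Each active block omitted from $S_i$ satisfies $\|v_k^{[\zeta]}\|<2\zeta/\sqrt s$. The restriction of $v$ to these blocks therefore has norm at most $2\sqrt2\zeta+\zeta\le4\zeta$. Hence

$$D_{i+1}\le\|P_{S_i\cup\operatorname{supp}(\theta)}(v-\theta)\|+4\zeta\le(1-h)D_i+4\zeta.$$

Since $4\zeta\le hR$, we get $D_{i+1}\le R$. Moreover $\|v^{[\zeta]}\|\le3R$, so (2) gives $|S_i|\le9R^2s/\zeta^2$.

By induction, as long as the calls succeed, the iterates have norm at most $2R$ and all widths are at most $9R^2s/\zeta^2$. By Proposition 2, $\theta^{(i)}$ has a $C^i$-representation. Every formula passed to Select thus has degree at most $t=\lceil C^{i_*}\zeta^{-4}\rceil$, and $m=2t$ satisfies the stated bound. The shapes depend only on $\tau,\kappa,L,\delta,\eta$.

Each call uses fresh data, so Proposition 1(b) applies conditionally on the past. Give each of the $2i_*+3$ calls failure probability $\alpha/(2i_*+3)$. This yields the stated sample size and running time.

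Finally, $D_{i_*}\le\zeta+4\zeta/h\le5\zeta/h$. Each relevant formula in step 4 is therefore within $12\zeta/h=\delta\sqrt\eta/3$ of its target. By (2), each misclassified block contributes at least $\delta^2/(9s)$ to the squared distance. There are thus at most $\eta s$ such blocks. ∎

## Appendix 4: Proof of Theorem 4

We hide a perturbation with vanishing low moments along a random direction, as in Diakonikolas et al. (2017). The kink of $\psi_\tau$ allows such a perturbation to shift the conditional expectile by an exact constant. Constants here depend only on $\tau$.

**The two models.** Let $u$ have the semicircle law on $[-2,2]$, which has variance one. For a unit vector $v\in\mathbb R^d$, let the first group be $x_1=uv+(I-vv^\top)Z$, with $Z$ standard normal. Let the first coordinate $w$ of the second group be a random sign, and let all remaining coordinates be standard normal. All these variables are independent, so $\Sigma=I$.

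Let $\epsilon$ be independent of $x$ and uniform on $[-6/\sqrt{1-\tau},\,6/\sqrt\tau]$. Its $\tau$-expectile is zero. In model 0, set $y=u-2\delta+\epsilon$. The support is $\{1\}$.

Put $t_j(u)=T_j(u/2)$, so that $2t_j^2-t_{2j}=1$. In terms of Chebyshev polynomials of the second kind, $2T_j=U_j-U_{j-2}$. Hence $t_j$ and $t_{2j}$ are orthogonal, under the semicircle law, to all polynomials of degree less than $j-2$.

Choose $C^2$ functions $a_1,a_2$ supported in $[-3,3]$, with $a_1=t_j$ and $a_2=1$ on $[-2,2]$. By Markov's inequality for polynomials, we can arrange $|a_i''|\le Cj^4$. Define

$$\Delta(u,y)=g\,\{2t_j(u)a_1''(y)-t_{2j}(u)a_2''(y)\},\qquad g=-\frac{\mathbb E\psi_\tau(\epsilon-2\delta)}{2\tau-1}.$$

Then $|g|\le C\delta$ and $\int\Delta\,dy=0$. Since $\psi_\tau''$ is a point mass of size $2\tau-1$ at zero,

$$\int\Delta(u,y)\,\psi_\tau(y-u)\,dy=g(2\tau-1)\qquad(|u|\le2).\tag{6}$$

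In model 1, add $\Delta(u,\cdot)$ to the conditional density of $y$ when $w=1$. On $[-3,3]$ the original density is a positive constant. The result is therefore a density if $j=\lfloor c\delta^{-1/4}\rfloor$ with $c$ small. Take $\delta_0$ small enough that $j\ge12$.

By (6), the conditional $\tau$-expectile in model 1 is $u$ when $w=1$ and $u-2\delta$ when $w=-1$. It equals $u+\delta(w-1)$, whose support is $\{1,2\}$. Both models satisfy (C2) for large $L$.

**Indistinguishability.** Draw $v$ uniformly on the sphere. Only $(x_1,w,y)$ is informative. Let $\nu$ be the product of $N(0,I_d)$, the law of $w$, and the uniform law on a fixed interval containing all values of $y$. The two models have densities $p_v^0,p_v^1\le C_2$ with respect to $\nu$.

The difference $H_v=p_v^1-p_v^0$ is a function of $(v^\top x_1,w,y)$. Its Hermite expansion in $v^\top x_1$ has no terms of degree below $j-2$. Therefore

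$$|\mathbb E_\nu H_vH_{v'}|\le C_2^2\,|v^\top v'|^{j-2}.$$

Switch the observations from model 0 to model 1 one at a time. At each switch, let $\Lambda(v)\le C_2^n$ be the joint density of the other $n-1$ observations. Apply the Cauchy–Schwarz inequality in the switched observation. The $L^1$ change in the mixture density is at most

$$C_2\,\mathbb E_\nu\Big[\mathbb E_{v,v'}\Lambda(v)\Lambda(v')|v^\top v'|^{j-2}\Big]^{1/2}\le C_2\Big(r^{(j-2)/2}+\sqrt2\,C_2^ne^{-dr^2/4}\Big)$$

for any $r\in(0,1)$. Here we split according to whether $|v^\top v'|\le r$, and used $\mathbb E_\nu\mathbb E_v\Lambda=1$ and $\mathbb P(|v^\top v'|>r)\le2e^{-dr^2/2}$.

Take $r=d^{-4/(j-2)}$. If $n\le d^{1-9/(j-2)}$, the sum of the $n$ changes tends to zero. The two mixtures are then asymptotically indistinguishable, although their supports differ. ∎

## Appendix 5: Proof of Proposition 5

Let $r(\lambda)=E_tT_t\big((\kappa+1-2\lambda)/(\kappa-1)\big)$. Since $r(0)=1$, we can write $r(\lambda)=1-\lambda p(\lambda)$ with $\deg p=t-1$. On $[1,\kappa]$ we have $|r|\le E_t$.

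**Upper bound.** Every template satisfies $\|v-p(\Sigma)\mu\|\le E_t$. If $\delta>2E_t$, group $k$ is therefore active exactly when $\|P_kp(\Sigma)\mu\|>E_t$. The square of this norm is a fixed linear combination of moments of length at most $2t-1$.

**Lower bound.** We start from the classical worst-case spectrum for Krylov methods (Greenbaum 1979). Let $1=\lambda_0<\dots<\lambda_t=\kappa$ be the points with $r(\lambda_i)=(-1)^iE_t$, and let $\Sigma=\operatorname{diag}(\lambda_i)$. Put $a_i=\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. The divided difference identity gives $\sum_i(-1)^ia_i\lambda_i^j=0$ for $0\le j<t$.

Take a unit vector $v$ with coordinates $v_i^2\propto a_i/\lambda_i$, and put $e_i=(-1)^iv_i$. Then

$$e^\top\Sigma^j\mu=0\quad(0\le j<t),\qquad e^\top v=e^\top r(\Sigma)v=E_t.\tag{7}$$

Consider two templates with this same $\Sigma$ and $v$. In the first, $P_1=I$. In the second, $P_1=I-ee^\top$ and $P_2=ee^\top$. Their supports are $\{1\}$ and $\{1,2\}$. The nonzero block norms are $1$, $\sqrt{1-E_t^2}$ and $E_t$, all at least $\delta$.

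Expand a moment of length at most $2t$ of the second template. Any term containing $ee^\top$ has outer factors $\mu^\top\Sigma^ie$ and $e^\top\Sigma^j\mu$ with $i+j\le2t-1$. It vanishes by (7). The two templates thus agree up to length $2t$, and $\ell\ge2t+1$.

Finally, with $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ we have $\varrho^t\le E_t\le2\varrho^t$. This gives the asymptotic formula. ∎

## Appendix 6: Upper bounds in Theorems 6 and 7

We use the following observation twice. Suppose the true answer involves at most $r$ groups. Suppose also that a procedure is run on every set $U$ of $\min(K,2r)$ groups, and is correct whenever $U$ contains the true groups. Then the truth is the only candidate involving at most $r$ groups that is returned for every $U$ containing it. Indeed, any two candidates lie in a common $U$. The same data can serve for all $U$, by a union bound.

### Theorem 6

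**Separation.** Given a template, let $V$ be the span of all vectors $P_{k_1}\Sigma P_{k_2}\cdots\Sigma P_{k_j}v$ with $j\le\ell+1$. This space is invariant under every $P_k$, and its dimension is bounded in terms of $s$ and $\ell$. Compressing $\Sigma$ to $V$ preserves its spectral bounds, the blocks of $v$, and all moments of length at most $\ell$.

For each support, the possible moment vectors thus form a compact set. These finitely many sets are disjoint by the definition of $\ell$. They are therefore at sup-norm distance at least some $\Delta>0$ from each other.

**Mean groups.** We have $\mu=\mathbb E[xy]=\Sigma v$, where $v$ is the slope part of $\beta$. Restricting to any $2s$ groups containing its support gives a template.

A moment of length $l\le\ell$ is the inner product, on block $k_1$, of $\mu$ and $\Sigma P_{k_2}\cdots\Sigma P_{k_l}\mu$. These are formulas of degrees $1$ and $l$ and width at most one. With $b=\lceil Bd^{\ell/(\ell+1)}\rceil$ and $B\ge1$, we have $q\le2d^{1/(\ell+1)}$. By (1), the variance is at most

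$$Cq^{\ell-1}(b^{-1}+db^{-2})\le C/B.$$

For large $B$, medians of $O(\log K)$ repetitions estimate all $O(K^\ell)$ moments within $\Delta/4$, with probability at least $5/6$. Fix a finite $\Delta/4$-net of each compact set. On each $U$, return the support of the nearest net point. The observation above then recovers $\operatorname{supp}(\beta)$.

**Scale groups.** Let $y'$ be the response of another observation. Over $\mathcal P_0$,

$$\tfrac12\mathbb E[x(y-y')^2]=\Sigma v,$$

where $v$ is now the slope part of $\gamma_0\gamma$. Apply the same argument to the pairs $(x,y-y')$, which satisfy (C2) with $2L$. ∎

### Theorem 7(a)

Restrict $x$ to a set $U$ of $\min(K,4s)$ groups containing both supports. We construct formulas of degree $O(j)$ that approximate $\beta$ and $\gamma$ with error geometric in $j$. Until the last step, constants depend only on $\kappa$ and $L$.

Put $h=1/(L^2\kappa)$ and $a=1/(2L\kappa)$. Let $\mathcal B(v,v')=\mathbb E[\tilde x(\tilde x^\top v)(\tilde x^\top v')]$, which is a bounded bilinear map. Note that $\|\beta\|,\|\gamma\|\le L$.

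**Removing the mean.** Set $\beta^{(0)}=0$ and

$$\beta^{(j+1)}=\beta^{(j)}+\kappa^{-1}\mathbb E[\tilde x(y-\tilde x^\top\beta^{(j)})].$$

These formulas have degree $O(j)$, and $\|\beta^{(j)}-\beta\|\le L(1-h)^j$. By (3),

$$z^{(j)}:=\mathbb E[\tilde x(y-\tilde x^\top\beta^{(j)})^2]=\mathcal B(\gamma,\gamma)+\mathcal B(\beta-\beta^{(j)},\beta-\beta^{(j)}).$$

Thus $z^{(j)}$ has degree $O(j)$ and is within $C(1-h)^j$ of $\mathcal B(\gamma,\gamma)$.

**A rough scale.** Let $\chi$ be the $C^1$ function that equals $u^2$ on $[1/L,L]$ and is affine on either side. The map

$$g\mapsto g+a\{\mathcal B(\gamma,\gamma)-\mathbb E[\tilde x\chi(\tilde x^\top g)]\}$$

is a $(1-h)$-contraction, and by (C3) its fixed point is $\gamma$.

Polynomials are dense for the weight $e^{-|u|}$: for each $\varepsilon>0$, some polynomial $p$ satisfies $|p(u)-\chi(u)|\le\varepsilon e^{|u|}$ on $\mathbb R$ (see Lubinsky 2007). Replace $\chi$ by $p$ and $\mathcal B(\gamma,\gamma)$ by $z^{(j_0)}$. By (C2), this perturbs the map by an arbitrarily small amount, uniformly on $\|g-\gamma\|\le L$. For any fixed $\zeta>0$, finitely many iterations from zero therefore give a formula $g$ with $\|g-\gamma\|\le\zeta$.

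We choose $\zeta$ below, independently of $\delta$. We also take $j_0$ large enough that $\|z^{(j_0+j)}-\mathcal B(\gamma,\gamma)\|\le\zeta(1-h)^j$ for all $j\ge0$.

**Refinement.** The vector $u=\gamma-g$ solves

$$u=af+Ju-a\mathcal B(u,u),\tag{8}$$

where $f=\mathcal B(\gamma,\gamma)-\mathcal B(g,g)$ and $J=I-2a\mathcal B(g,\cdot)$. By (C3), $\|J\|\le1-h+C\zeta\le1-h/2$ for small $\zeta$.

Write $f=\sum_{j\ge1}f^j$, where $f^1=z^{(j_0)}-\mathcal B(g,g)$ and $f^j=z^{(j_0+j-1)}-z^{(j_0+j-2)}$ for $j\ge2$. Then $\|f^j\|\le C\zeta(1-h)^j$. Define $u^0=0$ and

$$u^j=af^j+Ju^{j-1}-a\sum_{i=1}^{j-2}\mathcal B(u^i,u^{j-1-i}).$$

Choose $C_3\ge1+\deg g$ with $\deg f^j\le C_3j$ for all $j$. Induction gives $\deg u^j\le C_3j$.

Let $\varrho=1+h/4$ and $N_k=\sum_{j\le k}\varrho^j\|u^j\|$. With $C_4$ independent of $\zeta$,

$$N_k\le C_4\zeta+(1-h/4)N_{k-1}+C_4N_{k-1}^2.$$

For small $\zeta$, induction yields $N_k\le8C_4\zeta/h$. Hence $\sum_ju^j$ converges absolutely, has norm $O(\zeta)$, and solves (8). The right side of (8) has Lipschitz constant less than one on a ball of radius $O(\zeta)$ containing both solutions. The sum therefore equals $\gamma-g$.

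It follows that $g+\sum_{j\le k}u^j$ has degree $O(k)$ and error $O(\varrho^{-k})$.

**Selection.** All active blocks of $\beta$ and $\gamma$ have norm at least $\delta/L$. Take formulas of degree $O(\log(2/\delta))$ within $\delta/(4L)$ of these two vectors. Apply Select with $\lambda=\delta/(3L)$ and $\alpha=K^{-4s}/6$. Proposition 1(b) and the opening observation finish the proof. ∎

## Appendix 7: Lower bounds in Theorems 6 and 7

Take two templates, indexed by $i=0,1$, whose moments of length less than $l$ agree. Form the direct sums $H$, $\Sigma$ and $P_k$, and regard $v^i$ and $\mu^i$ as vectors in $H$. Use an orthonormal basis adapted to the projections. Fix $\sigma>0$ with $\sigma^2\ge\max_iv^{i\top}\Sigma v^i$. Let $D$ be the largest integer with $((l+2)D+1)\dim H\le d$.

For $z\in\mathbb R^n$, construct a design as follows.

1. Let $\xi_0$ have independent rows $N(z_a\mu^i/\sigma^2,\ \Sigma-\mu^i\mu^{i\top}/\sigma^2)$, for $a=1,\dots,n$.
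2. Let $\xi_1,\dots,\xi_{(l+2)D}$ be further independent matrices, each with $n$ independent $N(0,\Sigma)$ rows.
3. For $k\le2s$, collect the columns of all the $\xi_j$ that belong to $P_k$. Complete them to $d$ columns with standard normal noise, and multiply on the right by an independent Haar orthogonal matrix. Let the other groups be standard normal.

Denote the law of this design by $\mathbb P_z^i$.

**Lemma 1** *There are $c,C>0$, depending only on the templates, $l$ and $\sigma$, such that for $n\le cd$,*

$$\operatorname{TV}(\mathbb P^0_z,\mathbb P^1_z)\le C(\|z\|^2+\sqrt n)\sqrt{n^{l-1}/d^{\,l}}.$$

*Proof* Because of the rotations, the design is generated from the Gram matrices $G_k=\sum_j\xi_jP_k\xi_j^\top$ by a kernel that does not depend on $i$. It suffices to compare the laws of $G=(G_k)_k$.

Interpolate by replacing $\mu^i$ with $\mu_\omega=\mu^0\cos\omega+\mu^1\sin\omega$, for $0\le\omega\le\pi/2$. This is legitimate because $\mu_\omega^\top\Sigma^{-1}\mu_\omega\le\sigma^2$. We construct a small random variable that represents the derivative of the law of $G$. It is identified through Laplace transforms, as in the completeness argument of Lehmann and Scheffé (1950).

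**Step 1: the Laplace transform.** View $\xi_j$ as a vector in $\mathbb R^n\otimes H$. For small symmetric $n\times n$ matrices $\Theta_k$, put

$$\Theta=\sum_k\Theta_k\otimes P_k,\qquad\mathbf S=I_n\otimes\Sigma,\qquad Q=\sum_{j\ge0}(\Theta\mathbf S)^j\Theta.$$

Write $\langle\Theta,G\rangle=\frac12\sum_k\operatorname{tr}(\Theta_kG_k)=\frac12\sum_j\xi_j^\top\Theta\xi_j$, and let $\Lambda_\omega(\Theta)=\mathbb E_\omega e^{\langle\Theta,G\rangle}$. Tilt the law by $e^{\langle\Theta,G\rangle}$. The $\xi_j$ remain independent. For $j\ge1$ they are centered Gaussian, with covariance

$$(\mathbf S^{-1}-\Theta)^{-1}=\mathbf S+\mathbf SQ\mathbf S.$$

Using independent standard normal vectors $e_j\in\mathbb R^n$, define for $j\ge1$

$$w_j=(I_n\otimes\mu_\omega^\top\Sigma^{-1})\xi_j+(\sigma^2-\mu_\omega^\top\Sigma^{-1}\mu_\omega)^{1/2}e_j.$$

Before tilting, $w_1\sim N(0,\sigma^2I)$, and $\xi_0$ has the law of $\xi_1$ given $w_1=z$. Put $Y_i=I_n\otimes\mu^i$. Since $Q$ respects the direct sum, the tilted covariance of $w_j$ is

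$$\Omega=\sigma^2I+\cos^2\!\omega\;Y_0^\top QY_0+\sin^2\!\omega\;Y_1^\top QY_1.$$

By Bayes' formula, $\Lambda_\omega(\Theta)$ equals the $N(0,\Omega)$ density at $z$, times a factor free of $\omega$. Hence

$$\partial_\omega\log\Lambda_\omega(\Theta)=\tfrac12\sin(2\omega)\operatorname{tr}\big[(\Omega^{-1}zz^\top\Omega^{-1}-\Omega^{-1})N\big],\tag{9}$$

where $N=Y_1^\top QY_1-Y_0^\top QY_0$.

For each $j$ we have

$$Y_i^\top(\Theta\mathbf S)^j\Theta Y_i=\sum_{k_1,\dots,k_{j+1}}M^i_{k_1\dots k_{j+1}}\Theta_{k_1}\cdots\Theta_{k_{j+1}}.$$

The terms with $j<l-1$ therefore cancel in $N$, leaving

$$N=\sum_{i=0}^1(-1)^{i+1}Y_i^\top(\Theta\mathbf S)^{l-1}QY_i.\tag{10}$$

**Step 2: an unbiased estimator of (9).** We use two facts (von Rosen 1988). If $W$ is an $r\times r$ Wishart matrix with $D>r+3$ degrees of freedom and scale $\Gamma$, then $\mathbb EW^{-1}=\Gamma^{-1}/(D-r-1)$. If $\Gamma=I$, then

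$$\mathbb EW^{-2}=\frac{D-1}{(D-r)(D-r-1)(D-r-3)}\,I.$$

Consequently, for $\Gamma=I$ and $D\ge8r$,

$$\mathbb E\{(D-r-1)W^{-1}-I\}^2\preceq C(r/D)I.\tag{11}$$

Let $r=n\dim H$. For small $c$ we have $D\ge8r$ and $D\asymp d$. Split the indices $j\ge1$ into $l+2$ batches of size $D$. For each of the first $l$ batches, let $W_a=\sum\xi_j\xi_j^\top$ over batch $a$, and put

$$\hat\Theta_a=\mathbf S^{-1}-(D-r-1)W_a^{-1}\quad(a<l),\qquad\hat Q=\mathbf S^{-1}(W_l/D-\mathbf S)\mathbf S^{-1}.$$

From each of the last two batches, form $(D-n-1)(\sum w_jw_j^\top)^{-1}$, and call the results $Z_1,Z_2$. Under every small tilt, these matrices are independent and unbiased for $\Theta$, $Q$ and $\Omega^{-1}$, respectively.

Let $\hat N$ be (10) with $(\Theta\mathbf S)^{l-1}Q$ replaced by $\hat\Theta_1\mathbf S\cdots\hat\Theta_{l-1}\mathbf S\hat Q$. Set

$$V_\omega=\tfrac12\sin(2\omega)\operatorname{tr}\big[(Z_2zz^\top Z_1-Z_1)\hat N\big].$$

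This variable does not depend on $\Theta$, and its tilted mean is (9). In other words, for all small $\Theta$,

$$\partial_\omega\Lambda_\omega(\Theta)=\mathbb E_\omega\big[V_\omega e^{\langle\Theta,G\rangle}\big].\tag{12}$$

**Step 3: its size.** Now work without tilting. For any fixed matrix $M$, (11) and the variance formula for Gaussian quadratic forms give

$$\mathbb E\|M\hat\Theta_a\mathbf S\|_F^2\le C\frac nD\|M\|_F^2,\qquad\mathbb E\{\operatorname{tr}(M\hat Q)\}^2\le\frac CD\|M\|_F^2.$$

Also $\mathbb EZ_a^2\preceq CI$, so $\mathbb E\|Z_2zz^\top Z_1-Z_1\|_F^2\le C(\|z\|^4+n)$. Integrating one batch at a time yields, uniformly in $\omega$,

$$\mathbb E_\omega V_\omega^2\le C(\|z\|^4+n)\,n^{l-1}/D^l.$$

Consider the signed measure $\int_0^{\pi/2}\mathbb E_\omega[V_\omega\mathbb 1\{G\in\cdot\}]\,d\omega$. By the Cauchy–Schwarz inequality, its Laplace transform converges absolutely near zero. By (12), that transform equals $\Lambda_{\pi/2}-\Lambda_0$. The measure is therefore the difference of the two laws of $G$. Its total variation norm is at most $\int_0^{\pi/2}\mathbb E_\omega|V_\omega|\,d\omega$, which proves the lemma. ∎

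**Lower bound in Theorem 6.** By the minimality of $\ell$, there are two templates with different supports whose moments of length less than $\ell$ agree. Apply the construction with $l=\ell$ and $\sigma^2=\kappa+1$. Draw $z\sim N(0,\sigma^2I)$ and use it as the response vector.

Given the rotations, the observations are independent draws from a Gaussian linear model. The covariance has spectrum in $[1,\kappa]$, the coefficient has the block norms of $v^i$, and the noise variance lies in $[1,\kappa+1]$. This law belongs to $\mathcal P_0$ when $L\ge L_0(\kappa)$.

A successful procedure forces the two mixtures to be at total variation distance at least $1/3$. Averaging Lemma 1 over $z$ shows that either $n>cd$ or $n^{\ell+1}\ge c\,d^{\ell}$. ∎

**Proof of Theorem 7(b).** Use the two templates of Appendix 5, with $l=2t+1$. They have the same value of $v^\top\Sigma v$, which we take as $\sigma^2\in[1,\kappa]$. Draw the $z_a$ independently and uniformly from $\{-\sigma,\sigma\}$.

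Given the rotations, the rows of the design are independent, symmetric and sub-Gaussian, with covariance spectrum in $[1,\kappa]$. The conditional covariance of each row of $\xi_0$ annihilates $v^i$. If $\bar v$ is the image of $v^i$ in $\mathbb R^{Kd}$, then row $a$ of the design therefore has inner product exactly $z_a$ with $\bar v$.

Let $\gamma_0=\sqrt{\kappa+1}$, let the slope part of $\gamma$ be $\bar v/\gamma_0$, and set

$$y_a=(\gamma_0+z_a/\gamma_0)\,\epsilon_a,$$

with independent random signs $\epsilon_a$. For $L\ge L_0(\kappa)$, this is a member of $\mathcal P_0$ with $\beta=0$. The responses are generated from $z$ in the same way under both templates. Lemma 1 again shows that success requires $n>cd$ or $n^{2t+2}\ge c\,d^{2t+1}$. ∎
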